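\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Uk}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle_h}
\newcommand{\ipt}[2]{\langle #1,#2\rangle_{h,\tau}}
\newcommand{\nh}[1]{\lVert #1\rVert_h}
\newcommand{\nt}[1]{\lVert #1\rVert_{h,\tau}}
\newcommand{\nm}[1]{\lVert #1\rVert_{\mathfrak M}}
\newcommand{\nw}[1]{\lVert #1\rVert_{\mathrm w}}
\newcommand{\diag}{\operatorname{diag}}
\title{Sharp Harvest-Quadrature Estimates in Every Dimension\\ for Structure-Preserving Lotka--Volterra Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

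\begin{document}
\maketitle

\begin{abstract}
In a Patankar discretization of Lotka--Volterra harvesting with time step $\tau$, the catch can be valued at the old or at the new prey density. Autran proved that the two reduced costs, their gradients and their Hessians differ by $O(\tau)$ in one space dimension, for positive diffusivities, $H^1$ initial data and small $\tau$. We prove the $O(\tau)$ Hessian bound on uniform tensor grids in every dimension, for bounded nonnegative initial data and every time step. The constant is independent of the dimension, the mesh and the diffusivities, which may vanish. The bound also holds for mass-lumped finite elements with a maximum principle, with a constant that depends on the domain and on a positive prey diffusivity. If the initial prey has bounded Dirichlet energy, the costs and gradients differ by $O(\tau)$ for arbitrary symmetric Markov diffusion matrices.

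We also find the optimal rates without these assumptions. For data that are only bounded, the worst-case cost and gradient differences have orders $\tau\sqrt{\log(1/\tau)}$ and $\sqrt\tau$. Over all symmetric Markov diffusion matrices, the worst-case Hessian difference has order $\sqrt\tau$, even for constant data. Under quadratic growth, the gradient estimate bounds the distance between local minimizers of the two costs.
\end{abstract}

{\small\textbf{Keywords:} reaction--diffusion, optimal harvesting, positive scheme, reduced Hessian, dimension-free estimate, discrete maximal regularity.}

\section{Introduction}
A discrete harvesting problem has to value the prey caught during each time step. The old-state rule multiplies the effort by the prey density before the step. The flux rule uses the density after it. The two costs approximate the same integral, but Autran \cite{Autran} showed that they can have different local minima. To decide when their minimizers stay close, one compares their gradients and Hessians.

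One population without diffusion shows the expected scale. With effort $u^n$, catchability $q$ and step $\tau$, the positive update $y^{n+1}=y^n/(1+\tau qu^n)$ gives two counts whose difference is
\[
 \tau qu^n(y^n-y^{n+1})=\frac{\tau^2q^2(u^n)^2}{1+\tau qu^n}\,y^n .
\]
Its second derivative at zero effort, divided by the time weight $\tau$, is $2\tau q^2y^n$. With diffusion, $y^n-y^{n+1}$ also contains a discrete Laplacian, and a mesh-independent bound of order $\tau$ is no longer immediate.

The uniform $C^2$ quadrature estimate of \cite{Autran} gives such a bound for the predator--prey system on an interval. It assumes two positive diffusivities, $H^1$ initial data for both species and a small time step. Its proof bounds the first variation of the state in the maximum norm, through the embedding $H^1(0,1)\subset L^\infty(0,1)$. This embedding fails in higher dimensions, and the resulting constant blows up when either diffusivity tends to zero.

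We remove these restrictions and determine the optimal rates. Table~\ref{tab:rates} summarizes Theorem~\ref{th:main}. Its first row contains the estimate of \cite{Autran}. On tensor grids, the Hessian bound needs no smoothness of the data, and its constant is the same for all dimensions and diffusivities. Section~\ref{sec:lower} shows that no entry of the table can be improved. In particular, the matrix properties that give positivity and population balance do not imply an $O(\tau)$ Hessian bound.

\begin{table}[ht]\centering\small
\caption{Worst-case differences between the two rules as $\tau\to0$, for bounded nonnegative data and controls. Condition (T) covers uniform tensor grids, and (S) is a uniform Sobolev inequality (Section~\ref{sec:grids}).}\label{tab:rates}
\begin{tabular}{llccc}
\toprule
Diffusion matrices & Initial prey & Cost & Gradient & Hessian\\
\midrule
(T) or (S) & bounded Dirichlet energy & $\tau$ & $\tau$ & $\tau$\\
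(T) or (S) & only bounded & $\tau\sqrt{\log(1/\tau)}$ & $\sqrt\tau$ & $\tau$\\
symmetric Markov & bounded Dirichlet energy & $\tau$ & $\tau$ & $\sqrt\tau$\\
symmetric Markov & only bounded & $\tau\sqrt{\log(1/\tau)}$ & $\sqrt\tau$ & $\sqrt\tau$\\
\bottomrule
\end{tabular}
\end{table}

The proof eliminates the second variation of the state with an adjoint of the cost difference. We then estimate this adjoint as a pointwise multiplier on solutions of the discrete heat equation. On a periodic grid the multiplier norm is translation invariant, which lets the estimate pass through the coupling between the species. The tools taken from earlier work are a Bakry--\'Emery gradient bound \cite{BakryEmery,KKRT} and discrete maximal regularity \cite{Lamberton,KLL}. Section~\ref{sec:related} describes their roles.

\section{State scheme and two discrete objectives}
\subsection{Spatial operators}\label{sec:grids}
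Let $X$ be a finite set of nodes with weights $w_x>0$, $\sum_xw_x=1$. Write $\ip yz=\sum_xw_xy(x)z(x)$, and let $\|\cdot\|_{p,h}$ be the weighted $L^p$ norm. Fix $T>0$ and $N\ge1$, and set $\tau=T/N$, $t_n=n\tau$. An \emph{array} is a sequence $a=(a^n)_{0\le n<N}$ in $\R^X$, extended by $a^n=0$ for $n\ge N$. For arrays, set
\[
 \ipt a{a'}=\tau\sum_{n=0}^{N-1}\ip{a^n}{a'^n},\qquad
 \|a\|_{p,h,\tau}^p=\tau\sum_{n=0}^{N-1}\|a^n\|_{p,h}^p .
\]
We omit the index $p=2$ and write $\|\cdot\|_\infty$ for the maximum norm. Products, absolute values and inequalities of vectors and arrays are componentwise. A trajectory $(y^n)_{0\le n\le N}$ defines the arrays $y^-=(y^n)_{n<N}$, $y^+=(y^{n+1})_{n<N}$ and $D_\tau y=(y^+-y^-)/\tau$.

A symmetric Markov diffusion matrix, or simply a \emph{diffusion matrix}, is a matrix $A$ with
\begin{equation}\label{eq:diffusion}
 A_{xx'}\le0\quad(x\ne x'),\qquad A\one=0,\qquad w_xA_{xx'}=w_{x'}A_{x'x}.
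\end{equation}
It is self-adjoint and positive semidefinite for $\ip\cdot\cdot$. A \emph{grid} consists of $X$, its weights and two diffusion matrices, $A_1$ for the predator and $A_2$ for the prey. We distinguish two classes.

\textbf{(T) Tensor and periodic grids.} Take $X=\{0,h,\ldots,1\}^d$, $h=1/M$, with product trapezoidal weights and
\[
 A_i=-\sum_{k=1}^d\mu_{i,k}L_h^{(k)},\qquad \mu_{i,k}\ge0 .
\]
Here $L_h^{(k)}$ applies the Neumann Laplacian $(L_hy)_j=h^{-2}(y_{j-1}-2y_j+y_{j+1})$, with $y_{-1}=y_1$ and $y_{M+1}=y_{M-1}$, in coordinate $k$. We also include in (T) every finite abelian group $X$ with equal weights and translation-invariant $A_1,A_2$. This allows nonlocal dispersal on a periodic grid.

\textbf{(S) Sobolev grids.} For some $2<p<\infty$, $S<\infty$ and every $y\in\R^X$,
\begin{equation}\label{eq:sobolev}
 \|y\|_{p,h}^2\le S\bigl(\nh y^2+\ip{A_2y}y\bigr).
\end{equation}
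No further condition is placed on $A_1$.

For an example of (S), let $\Omega\subset\R^d$ be a Lipschitz polytope of volume one. Take a conforming simplicial mesh whose hat functions satisfy $\int_\Omega\nabla\varphi_x\cdot\nabla\varphi_{x'}\le0$ for $x\ne x'$. Mass lumping gives $w_x=\int_\Omega\varphi_x$ and $(A_i)_{xx'}=\mu_iw_x^{-1}\int_\Omega\nabla\varphi_x\cdot\nabla\varphi_{x'}$. By an affine change of variables on each simplex, $\|y\|_{p,h}$ and $\|\sum_xy(x)\varphi_x\|_{L^p(\Omega)}$ are equivalent, with constants depending only on $d,p$. For $\mu_2>0$, the Sobolev embedding on $\Omega$ therefore gives \eqref{eq:sobolev} with $p=2+2/d$ and $S=S(\Omega,\mu_2)$. The mesh need not be quasi-uniform or shape regular.

\subsection{Positive step and harvest quadrature}
Fix $m,r,\alpha,\beta,q,U_{\max},V>0$ and $\eta\ge0$. Together with $T$, these are the \emph{model constants}. Throughout, the initial vectors and the control satisfy
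\begin{equation}\label{eq:data}
 0\le v_1^0,v_2^0\le V,\qquad u\in\Uk=\{u:0\le u\le U_{\max}\}.
\end{equation}
The state scheme is the modified Patankar step \cite{Burchard} used in \cite{Autran}:
\begin{equation}\label{eq:state}
\begin{aligned}
 C^nv_2^{n+1}&=(1+\tau r)v_2^n,& C^n&=I+\tau A_2+\tau\diag(\beta v_1^n+qu^n),\\
 Bv_1^{n+1}&=v_1^n+\tau\alpha v_1^nv_2^{n+1},& B&=(1+\tau m)I+\tau A_1 .
\end{aligned}
\end{equation}
For target arrays $v_i^d$, weights $\gamma_i\ge0$, $\lambda>0$ and $\zeta\in\{0,1\}$, the reduced costs are
\[
 j_\zeta(u)=\frac12\sum_{i=1}^2\gamma_i\nt{v_i^--v_i^d}^2+\frac\lambda2\nt u^2
 -\eta q\ipt u{(1-\zeta)v_2^-+\zeta v_2^+}.
\]
Thus $j_0$ is the old-state cost and $j_1$ the flux cost. Both are smooth near $\Uk$. Let $g_\zeta(u)$ and $H_\zeta(u)$ be their gradients and Hessians for $\ipt\cdot\cdot$, and let $\|\cdot\|_{\rm op}$ be the induced operator norm. The \emph{quadrature defect} is
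\begin{equation}\label{eq:defect}
 j_1(u)-j_0(u)=-\eta q\tau\ipt u{D_\tau v_2}.
\end{equation}
Unless stated otherwise, $C$ denotes a constant that depends only on the model constants. It does not depend on the grid, $N$, the control, the targets, $\gamma_i$ or $\lambda$. A constant $C_{p,S}$ may also depend on $p$ and $S$.

\section{Exact adjoint of the quadrature defect}
Define arrays $\psi_1,\psi_2$ by solving, for $n=N-1,\ldots,0$,
\begin{equation}\label{eq:adjoint}
\begin{aligned}
 B\psi_1^n&=(1+\tau\alpha v_2^{n+2})\psi_1^{n+1}-\tau\beta v_2^{n+2}\psi_2^{n+1},\\
 C^n\psi_2^n&=(1+\tau r)\psi_2^{n+1}+\tau\alpha v_1^n\psi_1^n+u^n-u^{n+1}.
\end{aligned}
\end{equation}
Here $\psi_i^N=u^N=0$, and we set $v_2^{N+1}=0$.

\begin{proposition}[Derivatives of the defect]\label{prop:identities}
Let $z$ be the derivative of the state at $u\in\Uk$ in a direction $a$. On every grid,
\begin{align}
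 g_1(u)-g_0(u)&=-\eta q\tau\,(D_\tau v_2-qv_2^+\psi_2),\label{eq:gradid}\\
 \ipt{(H_1(u)-H_0(u))a}a&=-2\eta q\tau\Bigl[\ipt a{D_\tau z_2}
 +\alpha\ipt{z_1^-}{\psi_1z_2^+}-\ipt{\beta z_1^-+qa}{\psi_2z_2^+}\Bigr].\label{eq:hessid}
\end{align}
\end{proposition}
See Appendix~\ref{app:identities}.

The source $u^n-u^{n+1}$ in \eqref{eq:adjoint} can have order one at each of the $N$ steps. However, $\psi_i$ enters \eqref{eq:hessid} only through its product with $z_2^+$, and $z_2^+$ solves a heat equation. For an array $f$, let $\xi=\G f$ solve
\begin{equation}\label{eq:heat}
 \dot\xi^n+A_2\xi^n=f^n,\qquad \dot\xi^n=\frac{\xi^n-\xi^{n-1}}\tau,\qquad \xi^{-1}=0,\qquad 0\le n<N .
\end{equation}
The \emph{multiplier norm} of an array $a$ is
\[
 \nm a=\sup\bigl\{\nt{a\,\G f}:\nt f\le1\bigr\}.
\]

\begin{proposition}[Multiplier bounds]\label{prop:multiplier}
For $i=1,2$ and every grid, $\nt{\psi_i}\le C$ and $\nm{\psi_i}\le C\tau^{-1/2}$. Under \textup{(T)}, $\nm{\psi_i}\le C$. Under \textup{(S)}, $\nm{\psi_i}\le C_{p,S}$.
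\end{proposition}
This is the main step. Appendix~\ref{app:multiplier} gives the proof.

\section{Uniform derivative comparison and control stability}
The smoothness of the initial data enters through the single quantity
\begin{equation}\label{eq:E}
 E_\tau=\ip{A_2(2I+\tau A_2)^{-1}v_2^0}{v_2^0}^{1/2}.
\end{equation}
Its square is a Dirichlet energy of the initial prey, truncated at frequency $1/\tau$.

\begin{theorem}[A sharp $C^2$ quadrature estimate]\label{th:main}
Assume \eqref{eq:data}. On every grid and for every $N\ge1$,
\begin{align}
 |j_1(u)-j_0(u)|&\le C\tau\bigl(1+\min\{E_\tau,\sqrt{\log N}\}\bigr),\label{eq:C0}\\
 \Bigl|\,\nt{g_1(u)-g_0(u)}-\eta q\tau E_\tau\Bigr|&\le C\tau,\label{eq:C1}
\end{align}
and
\begin{equation}\label{eq:C2}
 \|H_1(u)-H_0(u)\|_{\rm op}\le
 \begin{cases}
 C\tau&\text{under \textup{(T)}},\\
 C_{p,S}\,\tau&\text{under \textup{(S)}},\\
 C\sqrt\tau&\text{on every grid}.
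 \end{cases}
\end{equation}
The constant $C$ depends only on the model constants. In particular, it is independent of the dimension, the mesh and the diffusivities.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

For $\ell\ge0$ we have $\ell/(2+\tau\ell)\le\min\{\ell,1/\tau\}$, so
\begin{equation}\label{eq:Es}
 \tau E_\tau\le\tau^{(1+s)/2}\nh{A_2^{s/2}v_2^0},\qquad 0\le s\le1 .
\end{equation}
If the Dirichlet energy $\ip{A_2v_2^0}{v_2^0}$ is bounded, all three differences are $O(\tau)$ under (T) or (S). The estimate of \cite{Autran} follows by taking $d=1$ in (T). The choice $s=0$ gives $\tau E_\tau\le V\sqrt\tau$ for all data. Since \eqref{eq:C1} is two-sided, for $\eta>0$ the gradient difference is $O(\tau)$ along a family of problems if and only if $E_\tau$ stays bounded. The smoothness of the predator plays no role.

A control $u$ is \emph{stationary} for $j_\zeta$ if $\ipt{g_\zeta(u)}{u'-u}\ge0$ for all $u'\in\Uk$. To separate the initial layer from later times, set
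\[
 \nw a^2=\tau\sum_{n=0}^{N-1}t_{n+1}\nh{a^n}^2 .
\]

\begin{corollary}[Control stability on every grid]\label{cor:stability}
Assume \eqref{eq:data}. Let $u_0\in\Uk$, $\kappa,\varrho>0$ and $K=\{u\in\Uk:\nt{u-u_0}\le\varrho\}$. Suppose that $j_0(u)\ge j_0(u_0)+\frac\kappa2\nt{u-u_0}^2$ on $K$, and let $u_1$ minimize $j_1$ on $K$. There is $\tau_*>0$, depending only on the model constants, $\kappa$, $\varrho$ and $\lambda$, such that the following hold for $\tau\le\tau_*$.
\begin{enumerate}
\item The control $u_1$ is a local minimizer of $j_1$ on $\Uk$, and $\nt{u_1-u_0}\le C\tau(1+E_\tau)/\kappa$.
\item If also $\ipt{H_0(u)a}a\ge\kappa\nt a^2$ for all $u\in K$ and all $a$, then $u_1$ is the only stationary control of $j_1$ in $K$.
\item If, in addition to the assumption in \textup{2}, $\|v_i^d\|_\infty\le V_d$, then
\[
 \nw{u_1-u_0}\le C'\tau\sqrt{1+\log N},
\]
where $C'$ depends only on the model constants, $\gamma_i$, $V_d$, $\kappa$ and $\lambda$.
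\end{enumerate}
\end{corollary}
See Appendix~\ref{app:stability}. Under the assumptions of the third statement, any half order lost through rough data is confined to times near zero.

\section{What rough data and irregular grids change}\label{sec:lower}
\subsection{Rough initial prey}
\begin{proposition}[Lower bounds on an interval]\label{prop:rough}
Take $d=1$ in \textup{(T)}, with a fixed prey diffusivity $\mu>0$, and let $\eta>0$. There are $c>0$ and $N_0$, depending only on the model constants and $\mu$, with the following properties for $N\ge N_0$ and $M\ge3\sqrt N$.
\begin{enumerate}
\item For $v_1^0=0$ and $v_2^0=V\one$, each of $|j_1-j_0|$, $\nt{g_1-g_0}$ and $\|H_1-H_0\|_{\rm op}$ is at least $c\tau$ at some control in $\Uk$.
\item For some data satisfying \eqref{eq:data}, $\nt{g_1(u)-g_0(u)}\ge c\sqrt\tau$ for every $u\in\Uk$.
\item For some data and control satisfying \eqref{eq:data}, $|j_1(u)-j_0(u)|\ge c\tau\sqrt{\log N}$.
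\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:rough}. The data in the last two statements depend on $N$. Functions of one coordinate give the same lower bounds in every dimension.

\subsection{A weighted path that loses half an order}
\begin{theorem}[The general Hessian bound is optimal]\label{th:path}
Take $T=r=q=\eta=V=1$, $v_1^0=0$ and $v_2^0=\one$. There is $c>0$ such that, for every sufficiently large $N$, some grid with tridiagonal $A_1=A_2$ and some $u\in\Uk$ give
\[
 \|H_1(u)-H_0(u)\|_{\rm op}\ge c\sqrt\tau .
\]
\end{theorem}
The proof is in Appendix~\ref{app:path}. The weights grow geometrically along the path, so the diffusion matrix acts like an upwind transport operator. The effort is a traveling wave of frequency $\tau^{-1/2}$ that nearly follows this transport. Here $E_\tau=0$, so the costs and gradients still differ by $O(\tau)$.

\subsection{Relation to existing work}\label{sec:related}
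The two objectives, the identity \eqref{eq:defect} and the energy bound for the first variation come from \cite{Autran}. That paper also notes that positivity, balance and the adjoint identities hold under \eqref{eq:diffusion}. The first two parts of Corollary~\ref{cor:stability} apply its stability arguments to our estimates. Eliminating state variations with a discrete adjoint is standard, see for instance \cite{Hager}.

Under (T), we use the reverse Poincar\'e inequality from the $\Gamma$-calculus of Bakry and \'Emery \cite{BakryEmery}. Klartag, Kozma, Ralli and Tetali \cite{KKRT} prove it for abelian Cayley graphs, and we recall the short argument. Under (S), we use the maximal regularity theorems of Lamberton \cite{Lamberton} and of Kov\'acs, Li and Lubich \cite{KLL}. Kemmochi and Saito \cite{KemmochiSaito} developed discrete maximal regularity for mass-lumped elements with a maximum principle. The bounded product used for the logarithmic lower bound is the complex Riesz product of Salem and Zygmund \cite{SalemZygmund}.

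\section{Conclusion}
On uniform tensor grids and for bounded nonnegative data, changing the harvest rule changes the reduced Hessian by $O(\tau)$, uniformly in the dimension and the diffusivities. A uniform Sobolev inequality for the prey gives the same order on unstructured meshes.

The estimates can deteriorate in two separate ways. Rough initial prey affects the cost and gradient bounds but leaves the Hessian bound unchanged. An irregular diffusion matrix can affect the Hessian but leaves the other two bounds unchanged. In both cases the upper bounds are attained up to constants.

\appendix
\section{Discrete bounds and derivative identities}
In the appendices we write $U=U_{\max}$, $R_i=(I+\tau A_i)^{-1}$, $A=A_2$, $R=R_2$ and $P_t=e^{-tA}$.

\subsection{Resolvents, states and the heat step}
For a vector $c\ge0$, the matrix $I+\tau A_i+\tau\diag c$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is nonnegative, and the resolvent identity gives
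\begin{equation}\label{eq:domination}
 0\le(I+\tau A_i+\tau\diag c)^{-1}\le R_i\qquad\text{entrywise}.
\end{equation}
The matrices $R_i$ and $P_t$ are nonnegative, fix $\one$ and are self-adjoint. They are therefore contractions for every $\|\cdot\|_{p,h}$, $1\le p\le\infty$. Induction in \eqref{eq:state} gives, for every $\tau$,
\begin{equation}\label{eq:statebound}
 0\le v_2^n\le Ve^{rT},\qquad 0\le v_1^n\le V\exp(\alpha TVe^{rT}).
\end{equation}
The step matrices remain invertible for controls near $\Uk$, so the state is smooth there.

For $\xi=\G f$, we have
\begin{equation}\label{eq:energy}
 \nt{\dot\xi}^2+\nt{A\xi}^2\le\nt f^2,\qquad
 \max_n\ip{A\xi^n}{\xi^n}\le\nt f^2,\qquad
 \max_n\nh{\xi^n}^2\le T\nt f^2 .
\end{equation}
For the first two bounds, take squared norms in \eqref{eq:heat}, use
$2\tau\ip{\dot\xi^n}{A\xi^n}\ge\ip{A\xi^n}{\xi^n}-\ip{A\xi^{n-1}}{\xi^{n-1}}$, and sum in time. The third follows from $\xi^n=\tau\sum_{k\le n}\dot\xi^k$.

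Let $\Theta$ be the shift $(\Theta a)^n=a^{n+1}$ on arrays. Reversing time in \eqref{eq:energy} gives, for arrays $Y$ and $F$,
\begin{equation}\label{eq:backward}
 \tau^{-1}(Y-\Theta Y)+AY=F\quad\Longrightarrow\quad\nt{\tau^{-1}(Y-\Theta Y)}\le\nt F .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:identities}}\label{app:identities}
For arrays $F_1,F_2$, consider the linearized scheme with $y^0=0$:
\begin{equation}\label{eq:linear}
\begin{aligned}
 C^ny_2^{n+1}-(1+\tau r)y_2^n+\tau\beta v_2^{n+1}y_1^n&=\tau F_2^n,\\
 By_1^{n+1}-(1+\tau\alpha v_2^{n+1})y_1^n-\tau\alpha v_1^ny_2^{n+1}&=\tau F_1^n .
\end{aligned}
\end{equation}
Differentiate \eqref{eq:state} in the direction $a$. The first variation $z$ and the second variation $\hat z$ solve \eqref{eq:linear} with, respectively,
\begin{equation}\label{eq:sources}
 (F_1,F_2)=(0,-qv_2^+a),\qquad
 (F_1,F_2)=\bigl(2\alpha z_1^-z_2^+,\,-2(\beta z_1^-+qa)z_2^+\bigr).
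\end{equation}
Pair the equation containing $F_i^n$ with $\psi_i^n$ and sum over $i$ and $n$. The matrices $B$ and $C^n$ are self-adjoint. By \eqref{eq:adjoint}, the coefficient of $y_1^{n+1}$ vanishes and that of $y_2^{n+1}$ is $u^n-u^{n+1}$. Since $y^0=0$ and $u^N=0$,
\begin{equation}\label{eq:duality}
 \sum_{i=1}^2\ipt{\psi_i}{F_i}=\sum_{n=0}^{N-1}\ip{u^n-u^{n+1}}{y_2^{n+1}}=\ipt u{D_\tau y_2}.
\end{equation}
The first two derivatives of $\ipt u{D_\tau v_2}$ in the direction $a$ are
\[
 \ipt a{D_\tau v_2}+\ipt u{D_\tau z_2},\qquad 2\ipt a{D_\tau z_2}+\ipt u{D_\tau\hat z_2}.
\]
Now \eqref{eq:defect}, \eqref{eq:sources} and \eqref{eq:duality} give both identities. \qed

\subsection{Bounds for the variations}
Solve the first equation of \eqref{eq:linear} for $y_2^{n+1}$ and the second for $y_1^{n+1}$. By \eqref{eq:domination}, \eqref{eq:statebound} and $\tau\le T$,
\[
 \sum_i\|y_i^{n+1}\|_{p,h}\le(1+C\tau)\sum_i\|y_i^n\|_{p,h}+C\tau\sum_i\|F_i^n\|_{p,h}.
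\]
Hence, for $1\le p\le\infty$ and without a step restriction,
\begin{equation}\label{eq:stable}
 \max_{i,n}\|y_i^n\|_{p,h}\le C\tau\sum_{i,n}\|F_i^n\|_{p,h}.
\end{equation}
Set $[a]=\tau\sum_n\nh{a^n}$. Cauchy--Schwarz gives
\begin{equation}\label{eq:bracket}
 [a]\le\sqrt T\,\nt a,\qquad [a]\le\sqrt{1+\log N}\,\nw a .
\end{equation}
Apply \eqref{eq:stable} to $z$ with $p=2$, and then to $\hat z$ with $p=1$:
\begin{equation}\label{eq:variations}
 \max_{i,n}\nh{z_i^n}\le C[a],\qquad \max_{i,n}\|\hat z_i^n\|_{1,h}\le C[a]^2 .
\end{equation}
Finally, the first equation of \eqref{eq:linear} says that
\begin{equation}\label{eq:zheat}
 z_2^+=\G f,\qquad f=rz_2^--(\beta v_1^-+qu)z_2^+-v_2^+(\beta z_1^-+qa).
\end{equation}
By \eqref{eq:energy} and \eqref{eq:variations},
\begin{equation}\label{eq:zdot}
 \nt{D_\tau z_2}\le\nt f\le C\nt a .
\end{equation}

\section{Multiplier estimates}\label{app:multiplier}
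We prove Proposition~\ref{prop:multiplier} by comparing $\psi$ with the solution of a scalar equation. Define arrays $\phi$ and $\omega$ by
\begin{equation}\label{eq:phi}
 \omega=\tau^{-1}(\phi-\Theta\phi),\qquad \omega+A\phi=u .
\end{equation}
Then
\begin{equation}\label{eq:phiformula}
 \phi^n=\tau\sum_{k=1}^{N-n}R^ku^{n+k-1},\qquad 0\le\phi\le UT,\qquad
 (I+\tau A)\omega^n=\omega^{n+1}+u^n-u^{n+1}.
\end{equation}
We also use the Laplace representation
\begin{equation}\label{eq:gamma}
 R^k=\int_0^\infty\pi_k(t)P_{\tau t}\,\mathrm dt,\qquad \pi_k(t)=\frac{t^{k-1}e^{-t}}{(k-1)!},\qquad k\ge1 .
\end{equation}
Each $\pi_k$ is a probability density with mean and variance $k$, and $\sum_{k\ge1}\pi_k=1$.

\subsection{Removing the coupling}
Call a norm $\|\cdot\|_*$ on arrays \emph{admissible} if $|a|\le|a'|$ implies $\|a\|_*\le\|a'\|_*$, and if $R_1$, $R_2$ and $\Theta$ are contractions. The norms $\|\cdot\|_{p,h,\tau}$ and $\|\cdot\|_\infty$ are admissible on every grid.

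\begin{lemma}\label{lem:comparison}
Every admissible norm satisfies $\|\psi_1\|_*+\|\psi_2\|_*\le C\|\omega\|_*$.
\end{lemma}
\begin{proof}
Set $\rho_1=\psi_1$ and $\rho_2=\psi_2-\omega$. By \eqref{eq:adjoint} and \eqref{eq:phiformula},
\begin{align*}
 B\rho_1^n&=(1+\tau\alpha v_2^{n+2})\rho_1^{n+1}-\tau\beta v_2^{n+2}(\rho_2^{n+1}+\omega^{n+1}),\\
 C^n\rho_2^n&=(1+\tau r)\rho_2^{n+1}+\tau\alpha v_1^n\rho_1^n+\tau r\omega^{n+1}-\tau(\beta v_1^n+qu^n)\omega^n .
\end{align*}
Thus \eqref{eq:domination} and \eqref{eq:statebound} give the pointwise bounds
\begin{align*}
 |\rho_1|&\le R_1\bigl[(1+C\tau)\Theta|\rho_1|+C\tau(\Theta|\rho_2|+\Theta|\omega|)\bigr],\\
 |\rho_2|&\le R_2\bigl[(1+C\tau)\Theta|\rho_2|+C\tau(|\rho_1|+|\omega|+\Theta|\omega|)\bigr].
\end{align*}
Apply $\Theta^k$, take norms and substitute the first bound into the second. The numbers $e_k=\|\Theta^k\rho_1\|_*+\|\Theta^k\rho_2\|_*$ satisfy
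\[
 e_k\le(1+C\tau)e_{k+1}+C\tau\|\omega\|_*,\qquad e_N=0 .
\]
Hence $e_0\le C\|\omega\|_*$.
\end{proof}

\subsection{Arbitrary grids}
By \eqref{eq:backward}, $\nt\omega\le U\sqrt T$. Lemma~\ref{lem:comparison} gives $\nt{\psi_i}\le C$.

Since $\pi_{k+1}(t)=(t/k)\pi_k(t)$, formula \eqref{eq:gamma} bounds the maximum-norm operator norm of $R^{k+1}-R^k$ by $\int_0^\infty|t/k-1|\pi_k\,\mathrm dt\le k^{-1/2}$. From \eqref{eq:phiformula},
\[
 \omega^n=Ru^n+\sum_{k=1}^{N-1-n}(R^{k+1}-R^k)u^{n+k},\qquad\text{so}\qquad\|\omega\|_\infty\le3U\sqrt N .
\]
By \eqref{eq:energy} and Lemma~\ref{lem:comparison}, $\nm{\psi_i}\le T\|\psi_i\|_\infty\le C\tau^{-1/2}$.

\subsection{Tensor and periodic grids}
Even reflection in each coordinate maps vectors on $\{0,h,\ldots,1\}^d$ to vectors on $(\mathbf Z/2M\mathbf Z)^d$ with equal weights. This map is an isometry, preserves products and carries each $L_h^{(k)}$ to the periodic second difference. It therefore commutes with the recursions for $v$, $\psi$ and $\G f$. The multiplier norm of $\psi_i$ is at most that of its reflection. So we may assume that $X$ is a finite abelian group and that $A_1,A_2$ commute with translations.

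\begin{lemma}\label{lem:admissible}
On such a group, the multiplier norm is admissible.
\end{lemma}
\begin{proof}
Monotonicity is immediate. For $\tilde f=(0,f^0,\ldots,f^{N-2})$ and $0\le n<N$, we have $(\G\tilde f)^n=(\G f)^{n-1}$. Hence $\nt{(\Theta a)\G f}=\nt{a\,\G\tilde f}\le\nm a\nt f$. Spatial translations are isometries that preserve products and commute with $\G$, so they preserve $\nm\cdot$. Each $R_i$ is nonnegative, fixes $\one$ and commutes with translations. It is thus a convex combination of translations, and so a contraction.
\end{proof}

Write $Ay(x)=\sum_{e\ne0}\nu(e)(y(x)-y(x+e))$, where $\nu(e)=\nu(-e)\ge0$. Define
\[
 \Gamma(y,z)(x)=\frac12\sum_{e\ne0}\nu(e)\bigl(y(x+e)-y(x)\bigr)\bigl(z(x+e)-z(x)\bigr),\qquad\Gamma(y)=\Gamma(y,y).
\]
Direct expansion and Cauchy--Schwarz give
\begin{equation}\label{eq:leibniz}
 A(yz)=yAz+zAy-2\Gamma(y,z),\qquad \ip{\Gamma(y)}\one=\ip{Ay}y,\qquad\Gamma(y,z)^2\le\Gamma(y)\Gamma(z).
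\end{equation}

\begin{lemma}\label{lem:gradient}
For every $n$, $\Gamma(\phi^n)\le2U^2T$ pointwise.
\end{lemma}
\begin{proof}
Differences commute with $P_s$, so Jensen's inequality gives $\Gamma(P_sy)\le P_s\Gamma(y)$. Differentiating $P_s[(P_{t-s}y)^2]$ in $s$ yields the reverse Poincar\'e inequality
\[
 P_t(y^2)-(P_ty)^2=2\int_0^tP_s\Gamma(P_{t-s}y)\,\mathrm ds\ge2t\,\Gamma(P_ty).
\]
Thus $\Gamma(P_ty)^{1/2}\le(2t)^{-1/2}\|y\|_\infty$. At each node, $\Gamma(\cdot)^{1/2}$ is a seminorm. By \eqref{eq:phiformula} and \eqref{eq:gamma},
\[
 \Gamma(\phi^n)^{1/2}\le\frac{\tau U}{\sqrt{2\tau}}\int_0^\infty\sum_{k=1}^N\pi_k(t)\frac{\mathrm dt}{\sqrt t}
 \le\frac{\tau U}{\sqrt{2\tau}}\int_0^N\frac{\mathrm dt}{\sqrt t}=U\sqrt{2T}.
\]
The second inequality holds because $\sum_{k\le N}\pi_k$ lies in $[0,1]$ and has integral $N$, while $t^{-1/2}$ decreases.
\end{proof}

\begin{lemma}\label{lem:product}
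On such a group, $\nm\omega\le7UT$.
\end{lemma}
\begin{proof}
Let $\xi=\G f$ with $\nt f\le1$, and set $Y=\xi\phi$. The discrete product rule gives
\begin{equation}\label{eq:productrule}
 \tau^{-1}(Y-\Theta Y)=\xi\omega-\Theta(\phi\dot\xi).
\end{equation}
This includes the index $n=N-1$, because $\phi^N=0$. By \eqref{eq:phi} and \eqref{eq:leibniz},
\[
 \tau^{-1}(Y-\Theta Y)+AY=\xi u-\Theta(\phi\dot\xi)+\phi A\xi-2\Gamma(\xi,\phi).
\]
By \eqref{eq:energy} and $0\le\phi\le UT$, each of the first three terms on the right has norm at most $UT$. For the last term, \eqref{eq:leibniz} and Lemma~\ref{lem:gradient} give
\[
 \nt{\Gamma(\xi,\phi)}^2\le2U^2T\,\tau\sum_{n=0}^{N-1}\ip{A\xi^n}{\xi^n}\le2U^2T^2 .
\]
So \eqref{eq:backward} bounds the norm of the left side of \eqref{eq:productrule} by $(3+2\sqrt2)UT$. Therefore $\nt{\xi\omega}\le(4+2\sqrt2)UT\le7UT$.
\end{proof}

Lemmas~\ref{lem:comparison}, \ref{lem:admissible} and \ref{lem:product} give $\nm{\psi_i}\le C$ under (T).

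\subsection{Sobolev grids}
We use two published results. Let $1<\sigma<\infty$, and let $-\mathcal A$ generate a symmetric Markov semigroup on a sigma-finite measure space. By Lamberton's theorem \cite{Lamberton}, the solution of $y'+\mathcal Ay=f$, $y(0)=0$, satisfies
\[
 \|y'\|_{L^\sigma(\R_+;L^\sigma)}+\|\mathcal Ay\|_{L^\sigma(\R_+;L^\sigma)}\le c\|f\|_{L^\sigma(\R_+;L^\sigma)}.
\]
By \cite[Theorem~3.1]{KLL}, this property implies the corresponding $\ell^\sigma(L^\sigma)$ estimate for the backward Euler method with zero initial value. The constant is independent of the step size and the number of steps.

Consequently, there is $c_\sigma$, depending only on $\sigma$, such that on every grid
\begin{equation}\label{eq:maxreg}
 \|\dot\xi\|_{\sigma,h,\tau}\le c_\sigma\|f\|_{\sigma,h,\tau},\qquad\xi=\G f .
\end{equation}
Indeed, suppose the best constants were unbounded along a sequence of grids. The direct sum of their semigroups is a symmetric Markov semigroup on the disjoint union of the node sets. Applying the two results to it gives one constant for the whole sequence, a contradiction.

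Now assume (S) and choose $\sigma$ with $1/p+1/\sigma=1/2$. Reversing time in \eqref{eq:maxreg} gives $\|\omega\|_{\sigma,h,\tau}\le c_\sigma UT^{1/\sigma}$. Let $\xi=\G f$ with $\nt f\le1$. By \eqref{eq:sobolev} and \eqref{eq:energy}, $\|\xi^n\|_{p,h}^2\le S(1+T)$ for all $n$. H\"older's inequality and Lemma~\ref{lem:comparison} give
\[
 \nt{\psi_i\xi}\le\|\psi_i\|_{\sigma,h,\tau}\|\xi\|_{p,h,\tau}\le Cc_\sigma U\sqrt{ST(1+T)}.
\]
This completes the proof of Proposition~\ref{prop:multiplier}. \qed

\section{Uniform derivative estimates and stability proofs}
\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
By \eqref{eq:zheat} and \eqref{eq:zdot}, $\nt{\psi_iz_2^+}\le C\nm{\psi_i}\nt a$. Insert this, \eqref{eq:variations} and \eqref{eq:zdot} into \eqref{eq:hessid}:
\[
 |\ipt{(H_1(u)-H_0(u))a}a|\le C\tau\bigl(1+\nm{\psi_1}+\nm{\psi_2}\bigr)\nt a^2 .
\]
The Hessians are self-adjoint, so Proposition~\ref{prop:multiplier} proves \eqref{eq:C2}.

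For the cost and gradient, define the array
\[
 b^n=\tau^{-1}(R^{n+1}-R^n)v_2^0=-AR^{n+1}v_2^0 .
\]
The trajectory $y^n=v_2^n-R^nv_2^0$ satisfies $y^0=0$ and $y^+=\G(rv_2^--(\beta v_1^-+qu)v_2^+)$. This source is bounded, so \eqref{eq:energy} gives $\nt{D_\tau v_2-b}\le C$. With \eqref{eq:defect}, \eqref{eq:gradid} and $\nt{\psi_2}\le C$, we obtain
\begin{equation}\label{eq:leading}
 \bigl|j_1(u)-j_0(u)+\eta q\tau\ipt ub\bigr|\le C\tau,\qquad
 \nt{g_1(u)-g_0(u)+\eta q\tau b}\le C\tau .
\end{equation}
Let $\ell>0$ be an eigenvalue of $A$ and set $\rho=(1+\tau\ell)^{-1}$. Summing geometric series gives
\[
 \tau\sum_{n=0}^{N-1}\ell^2\rho^{2n+2}=\frac{\ell(1-\rho^{2N})}{2+\tau\ell},\qquad
 \tau\sum_{n=0}^\infty t_{n+1}\ell^2\rho^{2n+2}=\frac1{(1+\rho)^2}\le1 .
\]
Also $\ell\rho^{2N}\le\ell/(1+2T\ell)\le1/(2T)$. Expanding $v_2^0$ in eigenvectors therefore gives
\begin{equation}\label{eq:b}
 0\le E_\tau^2-\nt b^2\le\frac{V^2}{4T},\qquad\nw b\le V .
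\end{equation}
The first bound implies $0\le E_\tau-\nt b\le C$, and \eqref{eq:leading} gives \eqref{eq:C1}. By \eqref{eq:bracket},
\[
 |\ipt ub|\le U[b]\le U\min\bigl\{\sqrt T\,E_\tau,\ V\sqrt{1+\log N}\bigr\},
\]
which gives \eqref{eq:C0}. \qed

\subsection{Proof of Corollary~\ref{cor:stability}}\label{app:stability}
Since $j_1(u_1)\le j_1(u_0)$, quadratic growth and \eqref{eq:C1} along the segment from $u_0$ to $u_1$ give
\[
 \frac\kappa2\nt{u_1-u_0}^2\le(j_1-j_0)(u_0)-(j_1-j_0)(u_1)\le C\tau(1+E_\tau)\nt{u_1-u_0}.
\]
By \eqref{eq:Es}, $\tau(1+E_\tau)\le C\sqrt\tau$. For small $\tau_*$ we thus have $\nt{u_1-u_0}\le\varrho/2$, so $u_1$ is a local minimizer on $\Uk$. This proves the first statement. Under the assumption of the second, the last bound in \eqref{eq:C2} makes $j_1$ strongly convex on $K$ once $C\sqrt\tau<\kappa$. It then has at most one stationary control in $K$.

For the third statement, $C'$ denotes constants with the stated dependence. We have
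\[
 \ipt{(H_0(u)-\lambda I)a}a=\sum_{i=1}^2\gamma_i\bigl(\nt{z_i^-}^2+\ipt{v_i^--v_i^d}{\hat z_i^-}\bigr)
 -\eta q\bigl(2\ipt a{z_2^-}+\ipt u{\hat z_2^-}\bigr).
\]
By \eqref{eq:variations}, its absolute value is at most $C'[a]^2$. Polarization and scaling give
\begin{equation}\label{eq:bilinear}
 |\ipt{(H_0(u)-\lambda I)a}{a'}|\le C'[a][a']\qquad(u\in\Uk).
\end{equation}
Let $\Pi$ be the componentwise projection onto $[0,U]$. Stationarity means $u_1=\Pi(u_1-g_1(u_1)/\lambda)$. Set $\tilde u=\Pi(u_1-g_0(u_1)/\lambda)$, so that $|\tilde u-u_1|\le|g_1(u_1)-g_0(u_1)|/\lambda$ pointwise. By \eqref{eq:Es}, \eqref{eq:leading} and \eqref{eq:b},
\begin{equation}\label{eq:layer}
 \nt{\tilde u-u_1}\le C\sqrt\tau/\lambda,\qquad\nw{\tilde u-u_1}\le C\tau/\lambda .
\end{equation}
After decreasing $\tau_*$, we have $\tilde u\in K$. Put $e=\tilde u-u_0$. The local minimizer $u_0$ satisfies $\ipt{g_0(u_0)}e\ge0$, and the projection satisfies $\ipt{g_0(u_1)+\lambda(\tilde u-u_1)}e\le0$. Coercivity on $K$ and \eqref{eq:bilinear} give
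\[
 \kappa\nt e^2\le\ipt{g_0(\tilde u)-g_0(u_0)}e
 \le\ipt{g_0(\tilde u)-g_0(u_1)-\lambda(\tilde u-u_1)}e\le C'[\tilde u-u_1][e].
\]
By \eqref{eq:bracket} and \eqref{eq:layer}, $\nt e\le C'\tau\sqrt{1+\log N}$. Finally, $\nw{u_1-u_0}\le\nw{u_1-\tilde u}+\sqrt T\nt e$. \qed

\section{Lower-bound proofs}
\subsection{Proof of Proposition~\ref{prop:rough}}\label{app:rough}
\emph{Constant data.} At $u=0$ we have $\psi=0$ and $v_2^n=V(1+\tau r)^n\one$. By \eqref{eq:gradid}, $g_1-g_0=-\eta q\tau rv_2^-$, which has norm at least $\eta qrV\sqrt T\,\tau$. Take $a^{N-1}=\one$ and $a^n=0$ otherwise. Then $z_2^N=-\tau qv_2^N$ and $z_2^n=0$ for $n<N$. By \eqref{eq:hessid}, the Rayleigh quotient of $H_1-H_0$ is at least $2\eta q^2V\tau$. For a constant control $\bar u\in(0,\min\{U,r/q\})$, the sum in \eqref{eq:defect} telescopes, and
\[
 \tau^{-1}(j_0-j_1)(\bar u)=\eta q\bar uV\Bigl[\Bigl(\frac{1+\tau r}{1+\tau q\bar u}\Bigr)^N-1\Bigr]\longrightarrow\eta q\bar uV\bigl(e^{(r-q\bar u)T}-1\bigr)>0 .
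\]

\emph{Gradient.} For $0\le k<M$, the vectors $e_k(x)=\cos(k\pi x)$ are orthogonal eigenvectors of $A$, with $\nh{e_k}^2=1/2$ for $k\ge1$. Their eigenvalues are
\[
 \ell_k=4\mu M^2\sin^2\frac{k\pi}{2M}\in[4\mu k^2,\pi^2\mu k^2].
\]
Take $v_2^0=\frac V2(\one+e_k)$ with $k=\lceil\sqrt N\rceil<M$. Then $\tau\ell_k\ge4\mu T$, so $E_\tau^2=V^2\ell_k/(16+8\tau\ell_k)\ge c/\tau$. Apply \eqref{eq:C1}.

\emph{Cost.} Let $J=\lfloor\log_9N\rfloor\ge1$ and set
\[
 Z=\prod_{j=1}^J\bigl(1+\mathrm iJ^{-1/2}e_{3^j}\bigr),\qquad v_2^0=\frac V2+\frac V4\operatorname{Im}Z .
\]
Since $|Z|\le(1+1/J)^{J/2}<2$, this vector lies between $0$ and $V$. Expanding $Z$ into exponentials produces the frequencies $\sum_j\epsilon_j3^j$, $\epsilon_j\in\{-1,0,1\}$. They are distinct and smaller than $M$ in absolute value. Hence $\ip{v_2^0}{e_{3^j}}=V/(8\sqrt J)$ for $1\le j\le J$.

Fix such a $j$ and write $\ell=\ell_{3^j}$. If $N9^{-j}<n+1\le N9^{1-j}$, then $(n+1)\tau\ell\le9\pi^2\mu T$ and
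\[
 \tau\|b^n\|_{1,h}\ge\tau|\ip{b^n}{e_{3^j}}|=\frac V{8\sqrt J}\,\frac{\tau\ell}{(1+\tau\ell)^{n+1}}
 \ge\frac V{8\sqrt J}\,\frac{4\mu T9^j}N\,e^{-9\pi^2\mu T}.
\]
There are at least $7N9^{-j}$ such indices, and the $J$ ranges are disjoint. Thus $\|b\|_{1,h,\tau}\ge c\sqrt J$. One of the controls $U\one_{\{b>0\}}$ and $U\one_{\{b<0\}}$ satisfies $|\ipt ub|\ge\frac U2\|b\|_{1,h,\tau}$. For large $N$, \eqref{eq:leading} gives the claim. \qed

\subsection{Proof of Theorem~\ref{th:path}}\label{app:path}
\emph{The grid and the control.} Let $X=\{0,\ldots,M\}$ and $\delta>0$. Set $k_0=1$, $k_x=1/\tau$ for $1\le x<M$, and $k_{-1}=k_M=0$. The matrix
\[
 Ay(x)=k_x\bigl(y(x)-y(x+1)\bigr)+\delta k_{x-1}\bigl(y(x)-y(x-1)\bigr)
\]
satisfies \eqref{eq:diffusion} for weights proportional to $\delta^{-x}$. For $0<\varepsilon\le\frac12\min\{1,U\}$, put
\[
 f(\vartheta)=\varepsilon(1+\cos\vartheta),\qquad\vartheta_x^n=\sqrt\tau\,(x-n)-t_n .
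\]
For $n<N$, take $u^n(0)=0$ and $u^n(x)=f(\vartheta_x^n)$ for $x\ge1$. We choose $\varepsilon$ first, then $N$, then $M$, and finally $\delta$.

\emph{Reduction to one node.} Here $v_1=z_1=0$, and we drop the species index from $v_2,z_2,\psi_2$. Let each $a^n$, $n<N$, be the indicator of node $0$, so $\nt a^2=w_0$. By \eqref{eq:hessid} and \eqref{eq:zdot},
\begin{equation}\label{eq:Lambda}
 \|H_1(u)-H_0(u)\|_{\rm op}\ge2\tau\Lambda-C\tau,\qquad\Lambda=\tau\sum_{n=0}^{N-1}\psi^n(0)z^{n+1}(0).
\end{equation}
The recursions for $v,z,\psi$ do not involve the weights, and their matrices remain invertible at $\delta=0$. So $\Lambda$ is continuous there. It suffices to prove $\Lambda\ge c/\sqrt\tau$ for $\delta=0$ and some $M$.

Let $\delta=0$. Since $0\le u\le1=r$, the discrete maximum principle gives $1\le v^n\le e$. The step matrices are upper triangular, so $z$ vanishes outside node $0$. The equations at that node give
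\begin{equation}\label{eq:node}
 -z^{n+1}(0)=\frac\tau{1+\tau}\sum_{k=0}^nv^{k+1}(0)\in\Bigl[\frac{t_{n+1}}2,e\Bigr],\qquad
 \psi^n(0)=\frac\tau{1+\tau}\sum_{k=n}^{N-1}\psi^k(1).
\end{equation}
For $1\le x<M$, the adjoint equation is
\begin{equation}\label{eq:chain}
 (2+\tau u^n(x))\psi^n(x)-\psi^n(x+1)-(1+\tau)\psi^{n+1}(x)=u^n(x)-u^{n+1}(x).
\end{equation}

\emph{The adjoint along the path.} Let $\Phi(t,\vartheta)$ be the smooth solution on $0\le t\le1$, $2\pi$-periodic in $\vartheta$, of
\begin{equation}\label{eq:Phi}
 -\Phi_t-\Phi_{\vartheta\vartheta}+\Phi_\vartheta+(f-1)\Phi=f',\qquad\Phi(1,\cdot)=0 .
\end{equation}
In this step and the next, constants may depend on $\varepsilon$, but not on $N$ or $M$. Taylor's formula and \eqref{eq:Phi} give
\[
 (2+\tau f(\vartheta))\Phi(t,\vartheta)-\Phi(t,\vartheta+\sqrt\tau)-(1+\tau)\Phi(t+\tau,\vartheta-\sqrt\tau-\tau)=\tau f'(\vartheta)+O(\tau^{3/2}).
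\]
The right side of \eqref{eq:chain}, multiplied by $\sqrt\tau$, is $\tau f'(\vartheta_x^n)+O(\tau^{3/2})$ for $n<N-1$. For $n=N-1$ it is $O(\sqrt\tau)$. Hence the error $\Delta^n(x)=\sqrt\tau\,\psi^n(x)-\Phi(t_n,\vartheta_x^n)$ satisfies $\Delta^N=0$ and
\begin{equation}\label{eq:error}
 2|\Delta^n(x)|\le|\Delta^n(x+1)|+(1+\tau)|\Delta^{n+1}(x)|+d_n\quad(1\le x<M),\qquad\sum_{n=0}^{N-1}d_n=O(\sqrt\tau),
\end{equation}
with numbers $d_n\ge0$ independent of $x$ and $M$.

For fixed $N$, the inequality $\|\psi^n\|_\infty\le(1+\tau)\|\psi^{n+1}\|_\infty+1$ bounds $\psi$ independently of $M$. Along a sequence $M\to\infty$, the errors therefore converge pointwise to a bounded limit that satisfies \eqref{eq:error} for all $x\ge1$. Taking suprema over $x\ge1$ in this limit gives $\sup|\Delta^n|\le(1+\tau)\sup|\Delta^{n+1}|+d_n$, so the limit is $O(\sqrt\tau)$. We can thus fix a finite $M$ for which
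\begin{equation}\label{eq:nodeone}
 \sqrt\tau\,\psi^k(1)=\Phi(t_k,\vartheta_1^k)+O(\sqrt\tau),\qquad0\le k<N .
\end{equation}

\emph{Averaging.} Let a bar denote the mean over one period in $\vartheta$. Split the time indices $k\ge n$ into blocks of length $\lceil2\pi/(\sqrt\tau+\tau)\rceil$. On each full block, $t_k$ varies by $O(\sqrt\tau)$, while the equally spaced phases $\vartheta_1^k$ cover one period up to $O(\sqrt\tau)$. The average of $\Phi(t_k,\vartheta_1^k)-\overline\Phi(t_k)$ over the block is therefore $O(\sqrt\tau)$. An incomplete block has duration $O(\sqrt\tau)$. By \eqref{eq:node} and \eqref{eq:nodeone}, uniformly in $n$,
\begin{equation}\label{eq:average}
 \sqrt\tau\,\psi^n(0)=\int_{t_n}^1\overline\Phi(s)\,\mathrm ds+O(\sqrt\tau).
\end{equation}

\emph{The sign of the mean.} The function $\Phi_1=\cos\vartheta-\cos(\vartheta+t-1)$ vanishes at $t=1$ and satisfies
\[
 -\partial_t\Phi_1-\partial_\vartheta^2\Phi_1+\partial_\vartheta\Phi_1-\Phi_1=-\sin\vartheta .
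\]
So $\Phi-\varepsilon\Phi_1$ solves \eqref{eq:Phi} with right side $-\varepsilon f\Phi_1$. The maximum principle gives $|\Phi-\varepsilon\Phi_1|\le4e\varepsilon^2$. Averaging \eqref{eq:Phi} in $\vartheta$ now yields
\[
 -\overline\Phi{}'-\overline\Phi=-\overline{f\Phi}=-\frac{\varepsilon^2}2\bigl(1-\cos(1-t)\bigr)+O(\varepsilon^3),\qquad\overline\Phi(1)=0,
\]
with an absolute constant in the remainder. Consequently,
\[
 \int_t^1\overline\Phi(s)\,\mathrm ds=-\varepsilon^2\chi(t)+O(\varepsilon^3),\qquad
 \chi(t)=\frac12\int_t^1\!\!\int_s^1e^{s'-s}\bigl(1-\cos(1-s')\bigr)\,\mathrm ds'\,\mathrm ds .
\]
The function $\chi$ is continuous and positive on $[0,1)$. With \eqref{eq:node} and \eqref{eq:average}, this gives
\[
 \liminf_{N\to\infty}\sqrt\tau\,\Lambda\ge\frac{\varepsilon^2}2\int_0^1t\chi(t)\,\mathrm dt-C_0\varepsilon^3
\]
for an absolute constant $C_0$. Fix $\varepsilon$ small enough that the right side is positive. Then $\Lambda\ge c/\sqrt\tau$ for all large $N$. For each such $N$, a small $\delta>0$ preserves this bound with $c/2$, and \eqref{eq:Lambda} completes the proof. \qed

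\end{document}
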